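\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\M}{{\mathcal M}}
\newcommand{\T}{{\mathcal T}}
\newcommand{\W}{{\mathcal W}}
\newcommand{\G}{{\mathbf G}}
\newcommand{\Mq}{{\mathbf M}_q}
\newcommand{\dl}{\,d\lambda}
\newcommand{\tr}{\operatorname{tr}}
\newenvironment{pf}{\par P r o o f :}{\hfill$\Box$\par\medskip}

\begin{document}

\title[The duality theorem of multivariate prediction]{A short proof of
the Frank--Klotz duality theorem of multivariate prediction theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract.}
Suppose that a positive definite $q\times q$ matrix weight $W$ on the dual
of a discrete abelian group is integrable together with its inverse. A theorem
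of {\sc M.~Frank} and {\sc L.~Klotz} expresses the predictor and the prediction
error matrix in $L^2(W)$, for an arbitrary set of observations, through a
projection in $L^2(W^{-1})$. We read this theorem off from one orthogonal
decomposition of the error matrix, regarded as a constant function. We also
reprove their solution of Nakazi's prediction problem on $\mathbb Z$, for
integrable $W$ and $\log\det W$, without approximating the weight.

\section{{\bf Introduction}}

Prediction for a stationary sequence with spectral density $w$ can often be
reduced to a problem for the density $w^{-1}$, provided the latter is
integrable. Early instances are due to {\sc A.~N.~Kolmogorov} \cite{Ko} and
{\sc A.~M.~Yaglom} \cite{Y}. The reduction became a method in the work of
{\sc T.~Nakazi} \cite{N} and of {\sc A.~G.~Miamee} and {\sc M.~Pourahmadi}
\cite{MiP}; see \cite{CMiP,U,KR} for further developments. {\sc M.~Frank} and
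{\sc L.~Klotz} \cite[Thm.~3.2]{FK} established it for $q$-variate processes
over any discrete abelian group and any set of observations. This is the main
theorem of their paper. They prove it by verifying a candidate for the
predictor. A matrix Cauchy--Schwarz inequality shows that the candidate is
well defined. An isomorphism between $L^2(W)$ and $L^2(W^{-1})$ and a double
orthogonal complement place it in the closed span of the observations and the
constants. A further lemma, which splits off the constants, places it in the
closed span of the observations. Finally its orthogonality relations are
checked.

Two later treatments are close to our subject. {\sc Y.~Kasahara},
{\sc M.~Pourahmadi} and {\sc A.~Inoue} \cite[Lemma~2.4]{KPI} gave a very short
proof of the duality for finitely many scalar random variables. They show by
counting dimensions that the primal and the dual residual are proportional,
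and they find the factor by taking one inner product. Particular infinite
sets of observations are then reached by limits or by the Wold decomposition.
{\sc L.~Klotz} and {\sc C.~M\"adler} \cite[Thm.~5.5]{KM} dropped the hypothesis
on $W^{-1}$, using the dual formula for the distance to a subspace. Their
result concerns the errors of the single components rather than the predictor
and the whole error matrix.

Our purpose is to prove the theorem of Frank and Klotz, in its full
generality, with no candidate to verify, no dimension count and no reduction
to finite sets. We start from the true residual $E$ and its error matrix
$\Delta$, and observe that
\[
   \Delta=(\Delta-EW)+EW
\]
is the orthogonal decomposition of the constant function $\Delta$ which the
dual problem asks for. One inner product, as in the last step of
\cite[Lemma~2.4]{KPI}, then gives the formulas. The invertibility of the
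matrices in them comes out at the end and needs no separate argument. We use
only the projection theorem and the ordinary Cauchy--Schwarz inequality.

This proof is given in Section three. The remaining sections are not needed
for it. Section four shows that the classical formulas of Kolmogorov, Yaglom
and Szeg\"o follow without the theory of exact sets developed in \cite{FK}.
In Section five we treat the other principal result of that paper, the
solution of Nakazi's problem for integrable $W$ and $\log\det W$
\cite[Thm.~5.4]{FK}. The original proof uses a theorem on non-negative
functions in ${\mathbf H}^{1/2}$, the regularized weights $W+\frac1m I$ and the
convergence of their spectral factors. We need none of these. Results of
\cite{FK} and \cite{KPI} are numbered as in the arXiv versions.

\section{{\bf Preliminaries}}

We keep the notation of \cite{FK}. Thus $\G$ is a discrete abelian group, and
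integrals are taken over its dual $\G^*$ with respect to the Haar probability
measure $\lambda$. We write $\Mq$ for the complex $q\times q$ matrices, $I$ for
the identity matrix and $\tr$ for the trace normalized by $\tr I=1$. Matrices
are also regarded as constant functions. The character of $\G^*$ given by
$g\in\G$ is denoted by $e_g$ and identified with $e_gI$. An integrable function
$F$ has the Fourier coefficients $\widehat F(g)=\int Fe_{-g}\dl$. For
$S\subseteq\G$ put $S^0=S\cup\{0\}$ and $S^c=\G\setminus S^0$, and let $\T(S)$
consist of the finite sums $\sum_{g\in S}A_ge_g$ with $A_g\in\Mq$. In
particular, $\T(\emptyset)=\{0\}$.

The class $\W_q$ consists of the integrable functions $W:\G^*\to\Mq$ which are
positive definite almost everywhere, and $\tilde\W_q$ of those $W\in\W_q$ for
which $W^{-1}$ is integrable, too. For $W\in\W_q$ the space $L^2(W)$ consists of
the $\Mq$-valued functions $F$ with square-integrable $FW^{1/2}$. We put
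\[
   (F,G)=\int FWG^*\dl ,\qquad \|F\|^2=\tr(F,F).
\]
This is a Hilbert space and a left $\Mq$-module. The orthogonal projection of
$F$ onto a closed submodule $\M$ is the unique $F'\in\M$ with $(F-F',G)=0$ for
all $G\in\M$, cf.~\cite{WM}. Consequently, the projection of $AF$ is $AF'$ for
every $A\in\Mq$.

Let $\M(S)$ be the closure of $\T(S)$ in $L^2(W)$, and $P_S$ the projection
onto it. For $S\subseteq\G\setminus\{0\}$ the function $P_SI$ is the predictor,
and
\[
   E_S=I-P_SI\in\M(S^0),\qquad \Delta_S=(E_S,E_S)
\]
are the residual and the prediction error matrix. The orthogonality of $E_S$
to $\M(S)$ gives the normal equations
\begin{equation}\label{normal}
   (E_S,I)=\Delta_S ,\qquad (E_S,e_g)=0 ,\quad g\in S .
\end{equation}
Note that $(E_S,e_g)$ is the Fourier coefficient of $E_SW$ at $g$.

\section{{\bf Duality relations}}

Let $W\in\tilde\W_q$, and write $(\cdot,\cdot)_\sim$ and $\|\cdot\|_\sim$ for
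the inner product and the norm of $L^2(W^{-1})$. If $F\in L^2(W)$ and
$G\in L^2(W^{-1})$, then $FG^*=(FW^{1/2})(GW^{-1/2})^*$ is a product of two
square-integrable functions. So $\int FG^*\dl$ exists and is continuous in $F$
and in $G$. For $S\subseteq\G$ the dual of $\M(S)$ is the closed submodule
\[
   \M(S)^d=\Big\{G\in L^2(W^{-1}):\int FG^*\dl=0
   \ \text{ for all } F\in\M(S)\Big\}.
\]
By linearity and continuity it suffices to test with $F=e_g$, $g\in S$, that is,
\begin{equation}\label{dual}
   \M(S)^d=\{G\in L^2(W^{-1}):\widehat G=0\ \text{ on } S\}.
\end{equation}
Let $\tilde I_S$ be the projection of $I$ onto $\M(S^0)^d$ in $L^2(W^{-1})$.

\begin{theorem}[{\cite[Thm.~3.2]{FK}}]\label{main}
If $W\in\tilde\W_q$ and $S\subseteq\G\setminus\{0\}$, then the matrix
$(I-\tilde I_S,I)_\sim$ is invertible,
\begin{equation}\label{pred}
   P_SI=I-(I-\tilde I_S,I)_\sim^{-1}\,(I-\tilde I_S)W^{-1},
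\end{equation}
and
\begin{equation}\label{err}
   \Delta_S=(I-\tilde I_S,I)_\sim^{-1}
           =(I-\tilde I_S,I-\tilde I_S)_\sim^{-1}.
\end{equation}
\end{theorem}

\begin{pf}
In $L^2(W^{-1})$ write
\[
   \Delta_S=(\Delta_S-E_SW)+E_SW .
\]
The first summand lies in $\M(S^0)^d$, because its Fourier coefficients vanish
on $S^0$ by (\ref{normal}). The second is orthogonal to every $G\in\M(S^0)^d$,
because $(E_SW,G)_\sim=\int E_SG^*\dl$ and $E_S\in\M(S^0)$. Hence the first
summand is the projection of $\Delta_S$ onto $\M(S^0)^d$, which is
$\Delta_S\tilde I_S$. Thus
\begin{equation}\label{key}
   E_SW=\Delta_S(I-\tilde I_S).
\end{equation}
Since $0\notin S$, we have $I\in\M(S)^d$ by (\ref{dual}), and so
$\int P_SI\dl=0$. Therefore
\begin{equation}\label{one}
   I=\int E_S\dl=(E_SW,I)_\sim=\Delta_S\,(I-\tilde I_S,I)_\sim .
\end{equation}
The two square matrices on the right are thus inverse to each other. As
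$(I-\tilde I_S,\tilde I_S)_\sim=0$, this is (\ref{err}), and then (\ref{key})
is (\ref{pred}).
\end{pf}

The scalar duality relations of \cite[Thms.~3.6 and~3.7]{FK} reduce to
statements about the single matrix $\Delta_S$. Reductions of this kind,
including the two matrix minima used below, are studied systematically in
\cite{FKL}. Put
\[
   \delta_S=\inf\{\|A-F\|^2: A\in\Mq,\ \det A=1,\ F\in\M(S)\}.
\]

\begin{corollary}\label{scalar}
Let $W\in\tilde\W_q$ and $S\subseteq\G\setminus\{0\}$. Then
$\delta_S=(\det\Delta_S)^{1/q}$ and, with $A$ ranging over $\Mq$,
\begin{gather}
   \inf\{\|A-G\|_\sim^2:\det A=1,\ G\in\M(S^0)^d\}=\delta_S^{-1},
   \label{detdual}\\
   \inf\{\|A-F\|:\tr A=1,\ F\in\M(S)\}=\|I-\tilde I_S\|_\sim^{-1}.
   \label{trdual}
\end{gather}
\end{corollary}

\begin{pf}
For fixed $A$ the minimum of $\|A-F\|^2$ over $F\in\M(S)$ is
$\|AE_S\|^2=\tr(A\Delta_SA^*)$. By (\ref{err}) the minimum of $\|A-G\|_\sim^2$
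over $G\in\M(S^0)^d$ is $\tr(A\Delta_S^{-1}A^*)$, and
$\|I-\tilde I_S\|_\sim^2=\tr(\Delta_S^{-1})$. It remains to note that for
positive definite $C$
\begin{equation}\label{minima}
   \min_{\det A=1}\tr(ACA^*)=(\det C)^{1/q},\qquad
   \min_{\tr A=1}\tr(ACA^*)=\frac1{\tr(C^{-1})} .
\end{equation}
The first formula is the arithmetic-geometric mean inequality for the
eigenvalues of $ACA^*$, with equality at $A=(\det C)^{1/(2q)}C^{-1/2}$. The
second follows from the Cauchy--Schwarz inequality
$|\tr A|^2\le\tr(ACA^*)\tr(C^{-1})$, the only minimizer being
$A=C^{-1}/\tr(C^{-1})$.
\end{pf}

\begin{remark}
The statement of \cite[Thm.~3.7]{FK} has $\|A-P_SI\|$ where (\ref{trdual})
amounts to $\|A-P_SA\|$. The latter is what the proof given there deals with,
and the difference matters for $q>1$. Indeed,
\[
   \|A-P_SI\|^2=\|A-P_SA\|^2+\|(A-I)P_SI\|^2 .
\]
For $\G=\mathbb Z$, $S=\{1\}$ and $W(t)=(2+\cos t)\operatorname{diag}(1,2)$ we
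have $P_SI=\frac14e_1$. Subject to $\tr A=1$ the first term is minimal only at
$A=\operatorname{diag}(\frac43,\frac23)$, where the second term is positive.
\end{remark}

\section{{\bf Some applications}}

The applications in \cite{FK} rest on showing that $\T(S^c)$ is dense in
$\M(S^0)^d$ for the sets in question. Theorem~\ref{main} does not assert this
density, and we make no claim about it for general $S$. For the classical
formulas the description (\ref{dual}) is enough. We begin with the
interpolation formulas of Kolmogorov and Yaglom,
cf.~\cite[Thms.~4.1 and~4.2]{FK}.

\begin{theorem}
Let $W\in\tilde\W_q$, let $J\subseteq\G$ be finite with $0\in J$, and put
$S=\G\setminus J$. Let $(X_j)_{j\in J}$ be the block row with index $0$ of the
inverse of the block matrix $\big((e_j,e_k)_\sim\big)_{j,k\in J}$. Then
\[
   P_SI=I-\sum_{j\in J}X_je_jW^{-1},\qquad \Delta_S=X_0 .
\]
In particular, $\Delta_{\G\setminus\{0\}}=\big(\int W^{-1}\dl\big)^{-1}$.
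\end{theorem}

\begin{pf}
The block matrix is positive definite, since the characters are linearly
independent. By (\ref{dual}) and the uniqueness theorem for Fourier
coefficients, $\M(S^0)^d=\T(J\setminus\{0\})$. Hence (\ref{key}) gives
$E_SW=\sum_{j\in J}Y_je_j$ with $Y_0=\Delta_S$. For $k\in J$ the matrix
$\sum_jY_j(e_j,e_k)_\sim=(E_SW,e_k)_\sim$ vanishes if $k\ne0$, by (\ref{key}),
and equals $I$ if $k=0$, by (\ref{one}). Thus $Y_j=X_j$.
\end{pf}

From now on $\G=\mathbb Z$ and $e_k(t)={\rm e}^{ikt}$. We write
$\mathbb N=\{1,2,\dots\}$, and ${\mathbf H}^p$ for the Hardy spaces of
$\Mq$-valued functions. The next result is the matrix Szeg\"o formula of
\cite{HL,WM} for absolutely continuous measures. The idea of applying Jensen's
inequality to both $W$ and $W^{-1}$ is Nakazi's \cite{N},
cf.~\cite[Section~4]{FK}.

\begin{theorem}
Let $\G=\mathbb Z$, and let $W$ be integrable and positive semidefinite. Then
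\begin{equation}\label{szego}
   \inf_{T\in\T(\mathbb N)}\det\int(I-T)W(I-T)^*\dl=\exp\int\log\det W\dl ,
\end{equation}
where $\exp(-\infty)=0$.
\end{theorem}

\begin{pf}
Suppose first that $W\in\tilde\W_q$. Then $\log\det W$ is integrable and the
left side is $\det\Delta_{\mathbb N}$. If $F\in{\mathbf H}^1$ has mean $I$, then
$\det F$ belongs to the scalar class $H^{1/q}$ and equals $1$ at the origin.
So $\int\log|\det F|\dl\ge0$ by Jensen's inequality, cf.~\cite[Ch.~2]{D}. If
moreover $F\in L^2(V)$, where $V=W^{\pm1}$, the concavity of $\log\det$ gives
\[
   \log\det\int FVF^*\dl\ \ge\ \int\log\det(FVF^*)\dl\ \ge\ \int\log\det V\dl .
\]
The same holds if $F^*\in{\mathbf H}^1$ is assumed instead of
$F\in{\mathbf H}^1$. By (\ref{dual}) we have $e_k\in\M(\mathbb N)^d$ for
$k\le0$, so $E_{\mathbb N}$ lies in ${\mathbf H}^1$ and has mean $I$. Again by
(\ref{dual}), so does $(I-\tilde I_{\mathbb N})^*$. Take $F=E_{\mathbb N}$,
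$V=W$, and then $F=I-\tilde I_{\mathbb N}$, $V=W^{-1}$. In view of (\ref{err})
we get $\pm\log\det\Delta_{\mathbb N}\ge\pm\int\log\det W\dl$, which is
(\ref{szego}).

In general, apply this to $W+\varepsilon I$ and take the infimum over
$\varepsilon>0$. On the left the two infima commute, and on the right
monotone convergence applies.
\end{pf}

\section{{\bf Nakazi's prediction problem}}

Fix an integer $n\ge0$ and let
\begin{equation}\label{nakset}
   S=\{k\in\mathbb Z: k\le n,\ k\ne0\}.
\end{equation}
Let $W\in\W_q$ have integrable $\log\det W$; the function $W^{-1}$ need not be
integrable. The solution is stated in terms of the classical spectral
factorization \cite{WM,HL}: there is a unique outer $\Phi\in{\mathbf H}^2$ such
that $W=\Phi^*\Phi$ and $\int\Phi\dl$ is positive definite. We use the term
outer in Beurling's form: the products $\Phi Q$, $Q\in\T(\mathbb N^0)$, are
dense in ${\mathbf H}^2$. See \cite{KK} for the equivalent definitions. Near the
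origin of the disc write $\Phi(z)^{-1}=\sum_{j\ge0}B_jz^j$.

For $q=1$ the function $K$ in the following proof corresponds to the dual
variable $Y_0$ of \cite[(3.19)]{KPI}, which is derived there from finite
prediction problems. The link between such biorthogonal elements and
interpolation residuals is classical, cf.~\cite{Ko,Ma}. We compare $K$ directly
with the normal equations.

\begin{theorem}[{\cite[Thm.~5.4]{FK}}]
Let $\G=\mathbb Z$, let $W\in\W_q$ have integrable $\log\det W$, and let $S$ be
the set {\rm(\ref{nakset})}. Then
\[
   \Delta_S=\Big(\sum_{j=0}^nB_jB_j^*\Big)^{-1},\qquad
   P_SI=I-\Delta_S\sum_{j=0}^nB_je_j\,(\Phi^*)^{-1},
\]
and $\delta_S=(\det\Delta_S)^{1/q}$.
\end{theorem}

\begin{pf}
Put $B=\sum_{j=0}^nB_je_j$ and $K=B(\Phi^*)^{-1}$. Then $K\in L^2(W)$ and
\[
   (K,K)=\int BB^*\dl=\sum_{j=0}^nB_jB_j^* .
\]
For $Q\in\T(\mathbb N^0)$ we have $e_nQ^*\in\T(S^0)$, and $\|K-e_nQ^*\|$ equals
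the unweighted $L^2$-norm of $e_nB^*-\Phi Q$. Since $e_nB^*\in{\mathbf H}^2$ and
$\Phi$ is outer, it follows that $K\in\M(S^0)$.

The function $KW=B\Phi$ lies in ${\mathbf H}^2$, and its Taylor series is
$I+O(z^{n+1})$. This means that
\begin{equation}\label{bi}
   (K,I)=I,\qquad (K,e_k)=0,\quad k\in S .
\end{equation}
By (\ref{normal}) and (\ref{bi}) the element $E_S-\Delta_SK$ of $\M(S^0)$ is
orthogonal to $\M(S^0)$. Hence $E_S=\Delta_SK$. Using (\ref{bi}) once more, we
get
\[
   \Delta_S(K,K)=(E_S,K)=(I,K)-(P_SI,K)=I .
\]
This proves the formulas for $\Delta_S$ and $P_SI$. Finally, $\delta_S$ is the
infimum of $\|AE_S\|^2=\tr(A\Delta_SA^*)$ over $\det A=1$, so its value is
given by (\ref{minima}).
\end{pf}

\renewcommand{\refname}{{\bf References}}
\end{document}
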